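\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Recurrent Arms Races among Large Groups\\ in an Evolutionary Hierarchical Public-Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hierarchical public-goods game of Fujimoto, Sagawa and Kaneko, groups fight over a fixed resource with costs collected from their members, so that cooperation inside groups is pure waste for the population. Does the spread of free-riders end this arms race? We answer the question for a two-level selection dynamics with infinitely many groups of equal size $n$. Individuals and groups imitate those who earn more, and payers lapse into free-riding at a rate $0<u<1$, with no reverse mutation. Exactly one equilibrium contains fully cooperative groups. Its cost distribution is beta-binomial, its waste is of order $1/n$, and under a condition of Traulsen--Nowak type it attracts every state containing such groups. For large $n$, however, at any fixed values of the other parameters, we prove that it is unstable and that almost no orbit converges. From all but a vanishing fraction of initial states, arms races break out forever, at intervals $\ln n+O(1)$. Their height tends to a positive limit, and their limiting shape solves two explicit differential equations. The long-run waste is therefore of order $1/\ln n$ rather than $1/n$. No oscillation persists if the game between groups is removed.
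\end{abstract}

\section*{Introduction}
Competition in a society takes place at several levels at once. Countries or herds compete for territory, while their members compete to avoid the burden of the struggle. A change at either level alters the incentives at the other.

A classical expectation is that large groups cannot sustain collective action \cite{Olson}. When groups of size $n$ contest a prize that is shared equally within each group, selfish members spend only a fraction of order $1/n$ of it \cite{Tullock,Nitzan}. Group selection gives a similar message, since cooperation is favored only if the benefit-to-cost ratio exceeds a threshold that grows linearly with $n$ \cite{TN}. If the collective action is armament, both arguments suggest that large groups live in peace.

Fujimoto, Sagawa and Kaneko \cite{FSK} formulated this situation as the hierarchical public-goods (HPG) game. They found that two groups of similar size each prefer to make their members pay, although both do better when all members act selfishly, and they called this the hierarchical prisoner's dilemma. Their analysis is static, and all members of a group act alike. They noted that free-riders play a double role under multi-level selection, weakening their own group but reducing the cost of the struggle. They left open how costs are then distributed within groups, and how the answer depends on group size.

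Here we study this question by letting selection act on both levels of the HPG game. We find the equilibrium distribution of costs in closed form, and it agrees with the classical $1/n$ law. Our main result is that large groups do not reach it. The population instead alternates between long periods of apparent peace and arms races of macroscopic size. We determine the period, the shape and the cost of these races as $n\to\infty$.

The closest earlier studies concern two-level replicator equations, which go back to Kimura \cite{Kimura} and Luo \cite{Luo}. For infinitely large groups, Luo and Mattingly \cite{LM} obtained beta-distributed steady states. Cooney and Mori \cite{CM} proved convergence for general payoffs when the initial distribution has a regular tail at full cooperation; the non-convergence they found is inherited from irregular initial tails. In these works the fitness of a group depends only on its own members. Alexiou and Cooney \cite{AC} allowed pairwise conflicts between groups, and obtained well-posedness, extinction under weak group selection and necessary conditions for steady states. Games at both levels have also been simulated \cite{ISD}. Cycles of cooperation are known in other settings, including optional participation \cite{Hauert}, phenomenological models of empires \cite{Turchin} and simulated protocell lineages \cite{TKH}. To our knowledge, sustained oscillation caused by the game between groups has not previously been proved for a two-level replicator equation.

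\section*{Model of the evolutionary HPG game}
Consider $G$ groups of size $n\ge2$ that compete for a resource $M=rGn$, where $r>0$ is the resource per head. Each individual either pays a unit cost or free-rides. As in \cite{FSK}, the resource is divided in proportion to the collected costs, and each group shares its reward equally. (The size factor $n^\alpha$ of that paper cancels between groups of equal size.)

We work in the limit $G\to\infty$. Let $f_i$ be the fraction of groups with $i\in\{0,\dots,n\}$ payers, and put
\[
m:=\sum_i if_i,\qquad \bar x:=m/n .
\]
The payoff per head in a group with $i$ payers is $U_i=(r/\bar x-1)\,i/n$. The population average is $r-\bar x$, so $\bar x$ is the waste per head.

At both levels we use proportional imitation \cite{Schlag}. Within a group, a free-rider earns one unit more than a payer. Each payer samples a member of the group at rate one and stops paying if that member is a free-rider. Payers also lapse spontaneously at rate $u$. Thus a group loses a payer at rate
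\[
d_i=i\,(c-i/n),\qquad c:=1+u .
\]
Between groups, each group is replaced by a copy of a randomly met group at $\lambda$ times the positive part of their payoff difference. With $f_{n+1}:=0$, the model is
\begin{equation}
\dot f_i=d_{i+1}f_{i+1}-d_if_i+h\,(i-m)f_i,\qquad h:=\frac{\lambda(r-\bar x)}{m}.
\label{model}
\end{equation}
Here $h$ is the selective value of one more payer to a group. It is high when the other groups are weakly armed.

Throughout the paper $\lambda,r>0$ and $0<u<1$ are fixed. We assume $f_n(0)>0$, i.e., some fully cooperative groups are present initially.

\section*{Cost distribution}
We first describe the equilibrium. Let $x^*\in(0,\min\{1,r\})$ be the unique solution of
\begin{equation}
\psi(x^*)=\frac{un}{\lambda},\qquad \psi(x):=\Big(\frac rx-1\Big)(1-x).
\label{xstar}
\end{equation}

\begin{theorem}\label{T1}
Eq.~\eqref{model} has exactly one equilibrium with $f_n>0$. It has $\bar x=x^*$ and is the beta-binomial distribution
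\[
f_i^*=\binom ni\frac{\mathrm B(a^*+i,\;un+n-i)}{\mathrm B(a^*,\,un)},\qquad a^*:=\lambda(r-x^*).
\]
Every orbit with $f_n(0)>0$ satisfies $\liminf_{T\to\infty}T^{-1}\int_0^T\bar x\,dt\ge x^*$. If
\begin{equation}
r>1+un/\lambda,
\label{TNcond}
\end{equation}
then every such orbit converges to $f^*$.
\end{theorem}

All proofs are given in the Supporting Information. To interpret Eq.~\eqref{TNcond}, remove the game between groups by giving each group the reward $ri/n$ per head, whatever the others do. Then $h=\lambda(r-1)/n$ is constant, every orbit converges, and payers survive exactly when Eq.~\eqref{TNcond} holds. This condition has the form of the Traulsen--Nowak rule \cite{TN}.

In the HPG game payers survive for every $n$, because they become more valuable as they become rare. Nevertheless $x^*\sim\lambda r/(un)$, so that at equilibrium free-riders almost remove the waste in large groups.

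\section*{Instability of the equilibrium}
We next show that this equilibrium does not describe large groups.

\begin{theorem}\label{T2}
For all sufficiently large $n$, the linearization of Eq.~\eqref{model} at $f^*$ has an eigenvalue $z$ with $|z-1|<1/2$. For Lebesgue-almost every initial state in the simplex, $\bar x(t)$ has no limit as $t\to\infty$.
\end{theorem}

Intuitively, the cause is a delay. At equilibrium, the few payers in an ordinary group are the remains of a fully cooperative ancestor that lived a time of order $\ln n$ earlier. A shortage of payers raises $h$, which mainly multiplies such ancestors. Their descendants supply payers long after the shortage has passed.

\section*{Recurrent arms race}
We now determine what happens instead. Let $(y(s),\pi(s))$ solve
\begin{equation}
\dot y=-y(c-y),\qquad \dot\pi=\lambda(r-\pi y)(1-\pi),\qquad y(0)=\frac1c,\quad \pi(0)=0 .
\label{profile}
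\end{equation}
Here $\pi$ will be the fraction of armed groups, and $y$ the fraction of payers in each of them. Define
\[
w(s):=\pi(s)y(s),\qquad W:=\int_0^\infty w(s)\,ds\in(0,\infty),\qquad P_n:=\ln\frac{c^2n}{\lambda r\,(c^2-1)} .
\]
Note that $w$ and $W$ do not depend on $n$.

We call a sequence of initial states, one for each $n$, \emph{admissible} if $f_n(0)\ge n^{-2}$ for large $n$ and
\[
\liminf_{n\to\infty}\sum_{i\ge(1-\eps)n}f_i(0)>0\qquad\text{for every }\eps>0 .
\]
This holds whenever a fixed positive fraction of groups starts fully cooperative. It also holds for any choice of states from suitable subsets of the simplex whose relative volume tends to one. Indeed, a uniformly random state has $f_n<n^{-2}$ with probability at most $1/n$. Its partial sums are uniform order statistics, so they are uniformly close to $i/n$ with probability tending to one.

\begin{theorem}\label{T3}
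There is a constant $K=K(\lambda,r,u)$ with the following property. Take an admissible sequence of initial states and $\delta>0$. For all sufficiently large $n$, there are outbreak times $\tau_1<\tau_2<\cdots$ such that:
\begin{enumerate}
\item[(a)] $|\tau_{l+1}-\tau_l-\ln n|\le K$ for every $l\ge1$, and $\limsup_{l\to\infty}|\tau_l/l-P_n|\le\delta$.
\item[(b)] For every $l\ge1$ and $0\le s\le\tau_{l+1}-\tau_l$, the distribution of $i/n$ at time $\tau_l+s$ is within Wasserstein-1 distance $\delta$ of the law with mass $\pi(s)$ at $y(s)$ and the remaining mass at $0$. In particular, $|\bar x(\tau_l+s)-w(s)|\le\delta$.
\item[(c)] $\big|\int_{\tau_l}^{\tau_{l+1}}\bar x\,dt-W\big|\le\delta$ for every $l\ge1$.
\end{enumerate}
Moreover, for all sufficiently large $n$, Eq.~\eqref{model} has a periodic orbit that satisfies (a)--(c) and whose period is within $\delta$ of $P_n$.
\end{theorem}

Each cycle has three stages. First comes disarmament. While $\bar x$ is of order one, $h$ is only of order $1/n$, and free-riders spread in every group. After a time of about $(\ln n)/c$, an ordinary group has $O(1)$ payers. During this stage $\ln f_n$ falls at rate $un$.

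Second comes a hidden build-up. The value $h$ settles near $c$, which just balances the loss of payers in ordinary groups. A fully cooperative group contains no free-rider to imitate, so it loses payers only at rate $u$ per member. Hence $\ln f_n$ rises at rate $n(c-u)=n$. These groups are too rare to affect $\bar x$, and nothing checks their growth. They recover in a time of about $u(\ln n)/c$, so the two stages together last $\ln n$.

Third comes the outbreak. The descendants of the fully cooperative groups, in which a fraction $1/c$ still pays, reach frequency $1/n$ and spread according to Eq.~\eqref{profile}. Their success lowers $h$, and disarmament starts again.

In the military analogy, a long peace makes arms very profitable. The few countries that can still collect taxes are then copied, and the resulting race removes the profit that sustained their discipline.

\section*{Dependence on $n$}
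By Theorem~\ref{T3}, for admissible initial states both the lower and the upper limit of $T^{-1}\int_0^T\bar x\,dt$, as $T\to\infty$, are
\[
\frac{W+o(1)}{\ln n}\qquad(n\to\infty).
\]
The ratio of this waste to the equilibrium waste $x^*$ is asymptotic to $(uW/\lambda r)\,n/\ln n$. The peak waste in each cycle tends to $\max_s w(s)>0$. Thus, among large groups, a further increase in size only makes arms races less frequent. Halving the equilibrium waste requires doubling the group size, whereas halving the actual waste requires squaring it.

\section*{Discussion}
We have studied the distribution of costs in the HPG game under selection at two levels. When Eq.~\eqref{TNcond} holds, the population settles at a beta-binomial distribution. When groups are large, it splits again and again into armed and unarmed groups. By Theorem~\ref{T1} the equilibrium has the lowest possible long-run waste, so an equilibrium analysis can only underestimate the cost of the dilemma. Theorem~\ref{T3} shows that it does so by an unbounded factor.

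These conclusions have limits. We take the number of groups to infinity first. This matters, because $f_n$ falls to $\exp[-\Theta(n\ln n)]$ during a cycle, and we make no claim for a fixed finite number of groups. The model also excludes reverse mutation, unequal sizes and migration. We have not proved that the periodic orbit is unique or attracting, nor located the group size at which stability is first lost. A natural next question is how the cycle changes in a finite population in which groups occasionally restore full payment by a collective decision.

\begin{thebibliography}{99}
\bibitem{Olson} Olson M (1965). \emph{The Logic of Collective Action}. Harvard University Press.
\bibitem{Tullock} Tullock G (1980). Efficient rent seeking. In \emph{Toward a Theory of the Rent-Seeking Society}. Texas A\&M University Press.
\bibitem{Nitzan} Nitzan S (1991). Collective rent dissipation. \emph{Econ J}, 101, 1522.
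\bibitem{TN} Traulsen A \& Nowak MA (2006). Evolution of cooperation by multilevel selection. \emph{P Natl Acad Sci}, 103, 10952.
\bibitem{FSK} Fujimoto Y, Sagawa T \& Kaneko K (2016). Hierarchical prisoner's dilemma in hierarchical public-goods game. arXiv:1609.05896.
\bibitem{Kimura} Kimura M (1983). Diffusion model of intergroup selection, with special reference to evolution of an altruistic character. \emph{P Natl Acad Sci}, 80, 6317.
\bibitem{Luo} Luo S (2014). A unifying framework reveals key properties of multilevel selection. \emph{J Theor Biol}, 341, 41.
\bibitem{LM} Luo S \& Mattingly JC (2017). Scaling limits of a model for selection at two scales. \emph{Nonlinearity}, 30, 1682.
\bibitem{CM} Cooney DB \& Mori Y (2022). Long-time behavior of a PDE replicator equation for multilevel selection in group-structured populations. \emph{J Math Biol}, 85; arXiv:2104.00392.
\bibitem{AC} Alexiou K \& Cooney DB (2024). Steady-state and dynamical behavior of a PDE model of multilevel selection with pairwise group-level competition. arXiv:2411.08387.
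\bibitem{ISD} Ispolatov Y, Simon B \& Doebeli M (2026). Evolution of cooperation in spatially structured group-selection models of the continuous Prisoner's Dilemma. arXiv:2606.03071.
\bibitem{Hauert} Hauert C, De Monte S, Hofbauer J \& Sigmund K (2002). Volunteering as Red Queen mechanism for cooperation in public goods games. \emph{Science}, 296, 1129.
\bibitem{Turchin} Turchin P (2003). \emph{Historical Dynamics}. Princeton University Press.
\bibitem{TKH} Takeuchi N, Kaneko K \& Hogeweg P (2016). Evolutionarily stable disequilibrium: endless dynamics of evolution in a stationary population. \emph{P Roy Soc B}, 283, 20153109.
\bibitem{Schlag} Schlag KH (1998). Why imitate, and if so, how? \emph{J Econ Theory}, 78, 130.
\bibitem{AS} Angeli D \& Sontag ED (2003). Monotone control systems. \emph{IEEE T Automat Contr}, 48, 1684.
\bibitem{YL} Yang CN \& Lee TD (1952). Statistical theory of equations of state and phase transitions. I. \emph{Phys Rev}, 87, 404.
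\bibitem{Shub} Shub M (1987). \emph{Global Stability of Dynamical Systems}. Springer.
\end{thebibliography}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\LARGE\bf Supporting Information}
\end{center}

\section{Basic properties of the model}
In this section, we collect elementary bounds and a comparison principle.

Put $A:=\lambda r$. From Eq.~\eqref{model},
\begin{equation}
\dot m=-\sum_i d_if_i+h\operatorname{Var}_f(i),\qquad \frac{d}{dt}\ln f_n=n(h-u)-hm .
\label{basic}
\end{equation}
Since $ui\le d_i\le ci$, $h\ge-\lambda/n$ and $\operatorname{Var}_f(i)\le nm$, we have $\dot m\ge-(c+\lambda)m$. Hence solutions exist for all $t\ge0$. If $\bar x\ge r$, then $\dot m\le-um$. Thus the region $\bar x<r$ is forward invariant and is entered before time $t_0:=1+|\ln r|/u$. In this region $0<hm\le A$.

If $m\le\frac12\min\{1,r\}$, then $\operatorname{Var}_f(i)\ge m-m^2\ge m/2$ and $hm\ge A/2$, so that $\dot m\ge A/4-cm$. Therefore
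\begin{equation}
m(t)\ge\min\{m(0),m_0\},\qquad m_0:=\min\{1/2,\;r/2,\;A/(8c)\},
\label{persist}
\end{equation}
and $h$ is bounded along every orbit.

Now regard $h(t)$ as given. Then $f$ is the normalization of a solution of the linear equation
\begin{equation}
\dot g_i=d_{i+1}g_{i+1}-d_ig_i+h\,i\,g_i .
\label{lin}
\end{equation}
Let $g\ge0$ be any solution whose largest occupied state is $j\ge1$. Its factorial moments $\mu_k:=\sum_i i(i-1)\cdots(i-k+1)g_i$ satisfy
\[
\dot\mu_k=k(h-c+k/n)\mu_k+(h+k/n)\mu_{k+1}.
\]
For $0\le k<j$, define $q_k:=\mu_{k+1}/((j-k)\mu_k)\in(0,1]$. These ratios determine $g$ up to a factor. The normalized mean of $g$ is $jq_0$, and all $q_k$ equal one if $g$ is concentrated at $j$. They obey
\begin{equation}
\frac{d}{dt}\ln q_k=\Phi_k(h,q):=h-c+\frac{2k+1}{n}+\Big(h+\frac{k+1}{n}\Big)(j-k-1)q_{k+1}-\Big(h+\frac kn\Big)(j-k)q_k ,
\label{ratio}
\end{equation}
where the term with $q_j$ is absent.

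For $h\ge0$, $\Phi_k$ is nondecreasing in $q_{k+1}$. By scalar comparison and downward induction on $k$, a positive family $Q_k(t)$ with $\frac{d}{dt}\ln Q_k\le\Phi_k(h,Q)$ that starts below $q$ stays below $q$. We call it a lower barrier, and define upper barriers likewise. Direct substitution gives
\begin{align}
Q_k=p\in(0,1]:&\quad \Phi_k(h,Q)=h(1-p)-c+\frac{jp+(2k+1)(1-p)}{n},
\label{flat}\\
Q_k=\frac{a+k}{b+k},\ \ 0<a\le b:&\quad \Phi_k\Big(\frac bn,Q\Big)=\frac{b+j-cn-a}{n},\quad \partial_h\Phi_k(h,Q)\ge1-Q_k\ge0 .
\label{beta}
\end{align}

\begin{lemma}\label{L1}
Let $h\ge0$ be bounded for $t\ge s$. For constants $h_\pm$, put $b_\pm:=nh_\pm$ and $a_\pm:=b_\pm+j-cn$.
\begin{enumerate}
\item[(i)] If $h\le h_+$ and $a_+>0$, then $q_k(t)\le(a(t)+k)/(b_++k)$, where $\dot a=a(a_+-a)/n$ and $a(s)=b_+$.
\item[(ii)] If $h\ge h_-$ and $a_->0$, then $\liminf_{t\to\infty}q_k\ge(a_-+k)/(b_-+k)$. If $g(s)$ is concentrated at $j$, this bound holds for $q_k(t)$ at every $t\ge s$.
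\end{enumerate}
The bounds at a finite time $t$ use the assumptions only on $[s,t]$.
\end{lemma}

\begin{proof}
In (i), $a(t)$ decreases to $a_+$. The stated family starts at one, and Eq.~\eqref{beta} gives
\[
\frac{d}{dt}\ln Q_k=\frac{a}{a+k}\,\frac{a_+-a}{n}\ge\frac{a_+-a}{n}=\Phi_k(h_+,Q)\ge\Phi_k(h,Q).
\]
So it is an upper barrier.

In (ii), the constant family $Q_k=(a_-+k)/(b_-+k)$ has $\Phi_k(h,Q)\ge0$ and is a lower barrier. For general initial data, use downward induction on $k$. If the claim holds for $k+1$, or if $k=j-1$, then $\frac{d}{dt}\ln q_k\ge h_-(Q_k-q_k)-o(1)$ as $t\to\infty$ whenever $q_k\le Q_k$. Since $h_->0$, the claim follows for $k$.
\end{proof}

\section{Cost distribution}
In this section, we prove Theorem~\ref{T1}. We take $j=n$, so that $q_0=\bar x$ and $a_\pm/b_\pm=1-u/h_\pm$.

First, Eq.~\eqref{basic} can be written as
\[
\frac{d}{dt}\ln f_n=\lambda\psi(\bar x)-un .
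\]
The function $\psi$ is convex. It decreases strictly from $\infty$ to $0$ on $(0,\min\{1,r\}]$ and is nonpositive on the rest of $(0,1]$. Hence an equilibrium with $f_n>0$ has $\bar x=x^*$ and $nh=b^*:=a^*+un$. Lemma~\ref{L1} with constant $h$ forces
\[
q_k=\frac{a^*+k}{b^*+k},
\]
and these are the ratios of the stated beta-binomial law. Conversely, this law has $\bar x=a^*/b^*=x^*$, and it is stationary by Eq.~\eqref{beta}.

Second, since $f_n\le1$, Jensen's inequality gives $\limsup_{T\to\infty}\psi\big(T^{-1}\int_0^T\bar x\,dt\big)\le\psi(x^*)$. This is the bound on the time average.

Third, we show that
\begin{equation}
\text{if $\bar x(t)$ converges, then $f(t)\to f^*$.}
\label{conv}
\end{equation}
The limit is positive by Eq.~\eqref{persist}, so $h$ has a limit $h_\infty$. If $h_\infty\le u$, Lemma~\ref{L1}(i) with $h_+\downarrow u$ would give $\bar x\to0$. Hence $h_\infty>u$. Lemma~\ref{L1} then shows that all $q_k$ converge to positive limits. The limiting state is an equilibrium with $f_n>0$, so it is $f^*$.

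Last, assume Eq.~\eqref{TNcond}, so that $h\ge\lambda(r-1)/n>u$. We use a small-gain argument of the kind familiar for monotone systems \cite{AS}. Let $x_-$ and $x_+$ be the lower and upper limits of $\bar x$. Since $h$ is a decreasing function of $\bar x$, Lemma~\ref{L1} gives $x_+\le1-u/h(x_-)$ and $x_-\ge1-u/h(x_+)$. Equivalently,
\[
(1-x_+)(r-x_-)\ge\frac{un}{\lambda}x_-,\qquad (1-x_-)(r-x_+)\le\frac{un}{\lambda}x_+ .
\]
Subtraction gives $(r-1-un/\lambda)(x_+-x_-)\le0$. Thus $x_+=x_-$, and \eqref{conv} completes the proof. \qed

For the model without the game between groups, $h$ is constant. Lemma~\ref{L1} gives convergence to a beta-binomial law if $h>u$, and $\bar x\to0$ if $0\le h\le u$. If $h<0$, then $\dot m\le-um$. This proves the remark after Theorem~\ref{T1}.

\section{Instability of the equilibrium}
In this section, we prove Theorem~\ref{T2}. The quantities $\ln q_0,\dots,\ln q_{n-1}$, with $j=n$, are smooth coordinates near $f^*$. By Eq.~\eqref{ratio}, their linearized perturbations $v_k$ satisfy
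\[
\dot v_k=\beta_{k+1}v_{k+1}-\beta_kv_k-\Gamma\gamma_kv_0,
\]
where
\[
\beta_k=\frac{(n-k)(a^*+k)}{n},\qquad \Gamma=\frac{A}{nx^*},\qquad \gamma_k=\partial_h\Phi_k=\frac{un\,(n+b^*)}{(b^*+k)(b^*+k+1)} .
\]
Solving downward from $k=n-1$, we see that $z$ with $\operatorname{Re}z>0$ is an eigenvalue if it is a zero of
\[
F_n(z):=1+\frac{\Gamma}{z+a^*}\sum_{k=0}^{n-1}\gamma_k\prod_{l=1}^k\frac{\beta_l}{z+\beta_l}.
\]
We locate a zero as in the Yang--Lee theory \cite{YL}, by finding a corner in a limit on the real axis.

As $n\to\infty$, we have $a^*\to A$ and $\Gamma\to u$, and all $\gamma_k$ lie between two positive constants. Let $z\in[1/2,3/2]$. Since $\beta_l\le a^*+l$, the product is at most a constant times $(k+1)^{-z}$. For $l\le n/2$ we have $1/\beta_l\le1/l+2/n$, so for $k\le n/2$ the product is also at least a positive constant times $(k+1)^{-z}$. Summation gives
\begin{equation}
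\frac{\ln F_n(z)}{\ln n}\longrightarrow\max\{1-z,0\}\qquad(1/2\le z\le3/2).
\label{corner}
\end{equation}

In the disc $|z-1|<1/2$ we have $|F_n(z)|\le F_n(1/2)<n$ for large $n$, while $F_n(1)\ge1$. Suppose that $F_n$ has no zero in this disc for infinitely many $n$. Then the functions $1-\ln|F_n|/\ln n$ are positive and harmonic there, and bounded at the center. By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function. By Eq.~\eqref{corner}, this function is not differentiable at $z=1$, which is a contradiction.

Thus $f^*$ has an eigenvalue with positive real part. By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose forward orbits stay in a small neighborhood of $f^*$ lie on a $C^1$ submanifold of positive codimension. Every point whose orbit converges to $f^*$ lies in a preimage of this submanifold under an iterate of the time-one map, which is a local diffeomorphism. Such points therefore form a null set, and \eqref{conv} completes the proof. \qed

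\section{Recurrent arms race}
In this section, we prove Theorem~\ref{T3}. We define a class of armed states and show that an orbit starting in it returns to it after one cycle.

Put $L:=\ln n$. Positive constants $C$ depend only on $\lambda,r,u$ and may change from line to line. Constants $C_S$ may also depend on $S$, and constants in $O(\cdot)$ may also depend on $\eta$. Terms $o(1)$ refer to $n\to\infty$ with $\eps,\eta,S$ fixed. They are uniform in the armed initial state and in the times considered.

\subsection{Preliminaries}
Let $I_t$ be the pure death chain with rates $d_i$ and initial law $f(0)$. The solution of Eq.~\eqref{lin} with $g(0)=f(0)$ is
\[
g_i(t)=\mathbb E\Big[\exp\Big(\int_0^th(s)I_s\,ds\Big);\ I_t=i\Big].
\]
The \emph{weight} of a set of paths at time $t$ is the same expectation over that set. The total weight is $Z(t)=\exp\int_0^thm\,ds$, and $f=g/Z$. If $\bar x(0)<r$, then $1\le Z(t)\le e^{At}$.

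The flow of $\dot y=-y(c-y)$ is $\varphi_t(x)=cxe^{-ct}/(c-x+xe^{-ct})$. For $0<x\le1$ it satisfies
\[
xe^{-ct}\le\varphi_t(x)\le\frac cu\,e^{-ct},\qquad 0<x\,\partial_x\ln\varphi_t(x)\le\frac cu .
\]
For large $n$ and every starting point,
\begin{equation}
\mathbb P\Big(\sup_{t\le\sqrt L}|I_t/n-\varphi_t(I_0/n)|>n^{-1/20}\Big)\le e^{-n^{2/3}} .
\label{LLN}
\end{equation}
Indeed, $I_t=I_0-\mathcal N(\int_0^td_{I_s}ds)$ for a unit Poisson process $\mathcal N$. By the exponential maximal inequality, $|\mathcal N(v)-v|\le n^{0.9}$ for all $v\le cn\sqrt L$, except with the stated probability. Gronwall's inequality then bounds the error by $e^{c\sqrt L}n^{-0.1}$.

Next, with $K_0:=4c/(1-u)$, consider the condition
\begin{equation}
f_i/f_n\le H_i:=n^2K_0^{\,n-i}\binom ni\qquad\text{for all } cn/2\le i\le n .
\label{cone}
\end{equation}
For large $n$ it is forward invariant. Indeed,
\[
\frac{d}{dt}\frac{f_i}{f_n}=d_{i+1}\frac{f_{i+1}}{f_n}-(n-i)\Big(\frac in-u+h\Big)\frac{f_i}{f_n}.
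\]
Here $d_{i+1}H_{i+1}\le(n-i)(c/K_0)H_i$, while $i/n-u+h\ge(1-u)/2-\lambda/n\ge c/K_0$. So $H$ is an upper barrier for this triangular system. Eq.~\eqref{cone} implies
\begin{equation}
\sum_{i\ge cn/2}g_i(t)\le e^{Cn}g_n(t).
\label{top}
\end{equation}

We call a state \emph{$(\eps,\eta)$-armed at level $\xi\in[\eta,1]$} if it satisfies $\bar x<r$, Eq.~\eqref{cone}, and
\[
f_n\ge e^{-n/\eta},\qquad \sum_{i\ge(1-\eps)\xi n}f_i\ge\eta,\qquad \sum_{i>\xi n}f_i\le e^{-\sqrt n}.
\]

\subsection{One cycle}
\begin{lemma}\label{L2}
Let $\eps>0$ be sufficiently small, depending only on $\lambda,r,u$. Fix $\eta\in(0,1)$ and $S\ge1$. For large $n$, every orbit starting from an $(\eps,\eta)$-armed state at level $\xi$ has a time $\tau=L+O(1)$, independent of $S$, with the following properties.
\begin{enumerate}
\item[(i)] $\bar x(t)\le Ce^{-ct}+2n^{-1/20}$ for $0\le t\le\tau$.
\item[(ii)] $f_n(\tau)\ge e^{-Cn}$, $\int_\tau^{\tau+S}h\,dt=o(1)$, and
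\[
\Big|\int_0^\tau(c-h)\,dt-\ln\frac{c^2\xi n}{A(c-\xi)}\Big|\le C\eps .
\]
\item[(iii)] For $0\le s\le S$, we have $f(\tau+s)=(1-\hat\pi)f'+\hat\pi f''$ for probability vectors $f',f''$, where $|\hat\pi-\pi(s)|\le C_S\eps^2$. The mean of $f'$ is $O(1)$, and the mean of $f''$ is at least $(1-C\eps^2)y(s)n$. Each of $f',f''$ gives mass at most $e^{-\sqrt n}$ to $\{i>(1+C\eps^2)y(s)n\}$.
\end{enumerate}
\end{lemma}

The input has width $\eps$, whereas the output has width $C\eps^2$. This gain allows us to iterate the lemma forever.

\begin{proof}
Put
\[
t_1:=\sqrt L,\qquad t_2:=L-\sqrt L,\qquad t_3:=L+L^{1/4},\qquad \Lambda(t):=\int_0^t(c-h)\,ds .
\]
All times below are at most $t_3$. Note that $h>0$ and
\begin{equation}
g_n(t)=f_n(0)\,e^{n(t-\Lambda(t))}.
\label{gn}
\end{equation}

\emph{Step 1: an upper bound on $h$.}
Consider the solution of Eq.~\eqref{lin} that starts from a single state $j$. By Eq.~\eqref{flat}, a lower barrier is the solution of $\dot p/p=h(1-p)-c$ with $p(0)=1$, namely
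\[
p(t)=\frac{e^{-\Lambda(t)}}{1+\int_0^the^{-\Lambda}ds}.
\]
So this solution has mean at least $jp$. Its total weight is nondecreasing in $j$, by monotone coupling of death chains. Chebyshev's sum inequality therefore gives $m(t)\ge p(t)m(0)$, where $m(0)\ge\eta^2n/2$. Since $hm\le A$, we get $he^{-\Lambda}\le(A/m(0))(1+\int_0^the^{-\Lambda}ds)$. Gronwall's inequality and the identity
\begin{equation}
\frac{d}{dt}e^{-\Lambda}=-ce^{-\Lambda}+he^{-\Lambda}
\label{ident}
\end{equation}
yield
\begin{equation}
he^{-\Lambda}=O(1/n),\qquad e^{-ct}\le e^{-\Lambda(t)}\le e^{-ct}+O(1/n).
\label{apriori}
\end{equation}

\emph{Step 2: the state at time $t_1$.}
By Eq.~\eqref{apriori}, $nh\le n^{o(1)}$ on $[0,t_1]$. The factor $\exp\int hI$ therefore lies between $1$ and $\exp(n^{o(1)})$ on this interval, and Eq.~\eqref{LLN} proves (i) for $t\le t_1$.

Put $k_*:=\lceil(1+\eps)n\varphi_{t_1}(\xi)\rceil$, so that $n^{1-o(1)}\le k_*\le Cne^{-ct_1}$. For some $C_0=C_0(u)$, Eq.~\eqref{LLN} gives the first two of the bounds
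\begin{equation}
\sum_{(1-C_0\eps)k_*\le i\le k_*}g_i(t_1)\ge\frac\eta2,\qquad \sum_{i>k_*}g_i(t_1)\le e^{-\sqrt n/2},\qquad g_i(t_1)\le e^{-i}\quad(i>n/L).
\label{early}
\end{equation}
For the third, each payer is lost at rate at least $u$. Hence
\[
\mathbb P(I_{t_1}\ge i)\le\binom nie^{-ut_1i}\le(eLe^{-ut_1})^i\le e^{-2i}.
\]

\emph{Step 3: three classes of paths.}
Put $j_*:=\lfloor(1-\eps^2)n\rfloor$. At time $t\ge t_1$, divide the paths into
\[
\mathcal B:=\{I_{t_1}\le k_*\},\qquad \mathcal T:=\{I_{\min\{t,t_2\}}>j_*\},
\]
and the remainder $\mathcal R$. We show that $\mathcal R$ is negligible.

From state $i$, the chain is dominated by $i$ independent payers, each lost at rate $c-i/n$. Hence
\begin{equation}
\mathbb E\Big[e^{\int_s^thI}\ \Big|\ I_s=i\Big]\le\zeta^i,\qquad \zeta:=1+\int_s^th(v)\,e^{\Lambda(s)-\Lambda(v)+(i/n)(v-s)}\,dv .
\label{zeta}
\end{equation}
By Eq.~\eqref{apriori},
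\[
\zeta\le1+O(L/n)\,e^{\Lambda(s)+(i/n)(t_3-s)} .
\]
There are three cases.

If $k_*<I_{t_1}\le n/L$, take $s=t_1$. Then $\zeta^i\le\exp(n^{o(1)})$, and by Eq.~\eqref{early} these paths have weight at most $e^{-\sqrt n/3}$.

If $n/L<I_{t_1}\le j_*$, take $s=t_1$ again. Then $\zeta\le1+n^{-\eps^2+o(1)}$, and these paths have weight at most $e^{-n/(3L)}$.

The other paths in $\mathcal R$ enter $j_*$ at a time $s\in[t_1,t_2]$. For such $s$, Eq.~\eqref{apriori} gives
\[
\Delta:=\Lambda(s)-s\ge\min\{us,L-s\}-O(1)\ge u\sqrt L-O(1).
\]
By Eqs.~\eqref{top} and \eqref{gn}, weight enters $j_*$ at rate $d_{j_*+1}g_{j_*+1}(s)\le e^{Cn-n\Delta}$. Also $\ln\zeta\le\Delta+2L^{1/4}$. So the contribution per unit of $s$ is at most
\[
\exp\big(n[C-\eps^2\Delta+2L^{1/4}]\big)\le e^{-2n}.
\]

Thus $\mathcal R$ has weight at most $e^{-\sqrt n/4}$ throughout $[t_1,t_3]$, and its part with $I_t>n/L$ has weight at most $e^{-n/(4L)}$. By Eqs.~\eqref{top} and \eqref{gn} and the bound on $\Delta$, the class $\mathcal T$ has weight at most $e^{-n}$ on $[t_1,t_2]$.

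\emph{Step 4: the ordinary groups.}
For $t\ge t_1$, put
\[
\rho(t):=e^{\Lambda(t_1)-\Lambda(t)},\qquad \Omega(t):=\int_{t_1}^th\rho\,ds=O(Le^{ct_1}/n).
\]
Start Eq.~\eqref{lin} at time $t_1$ from a single state $1\le j\le k_*$. The barrier of Step 1 gives $q_0\ge\rho/(1+\Omega)$. By Eq.~\eqref{flat}, the solution of $\dot p/p=h(1-p)-c+2k_*/n$ with $p(t_1)=1$ stays in $(0,1]$ and is an upper barrier. It gives $q_0\le\rho\,e^{2k_*t_3/n}$. Therefore the mean of this solution is $j\rho\,(1+o(1/L))$. Since $k_*\Omega=O(L)$, its weight is multiplied by $(1+o(1))e^{j\Omega}$.

Let $J(t)$ and $\sigma^2(t)$ be the mean and variance of the law proportional to $g_j(t_1)e^{j\Omega(t)}$ on $0\le j\le k_*$. The weighted mean of $I_t$ over $\mathcal B$ is then
\begin{equation}
(1+o(1))\,\rho J\le Cne^{-\Lambda(t)}\qquad(t_1\le t\le t_3).
\label{bulk}
\end{equation}

Let $\hat\pi(t)$ be the weight of $\mathcal T$ divided by $Z(t)$. Define $\tau$ as the first time after $t_2$ at which $\hat\pi=1/(nL)$, or as $t_3$ if there is none. On $[t_1,\tau]$, the classes $\mathcal T$ and $\mathcal R$ contribute $o(1)$ to $m$, whereas $m\ge m_0$ by Eq.~\eqref{persist}. Hence $m=(1+o(1))\rho J$. With Eqs.~\eqref{apriori} and \eqref{bulk}, this completes the proof of (i). It also gives $\bar x=o(1)$ and
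\[
h=(1+o(1))\,\tilde h,\qquad \tilde h:=\frac{A}{\rho J}\qquad(t_1\le t\le\tau).
\]
In particular, $he^{-\Lambda}\ge1/(Cn)$. By Eq.~\eqref{ident}, $e^{-\Lambda}\ge1/(Cn)$ on $[t_1+1,\tau]$. Together with Eq.~\eqref{apriori}, these bounds show that
\begin{equation}
\Lambda=L+O(1),\qquad \ln h=O(1)\qquad\text{on }[L/c,\tau].
\label{plateau}
\end{equation}

Next, $\dot\Omega=h\rho\ge A/(2k_*)$ on $[t_1,\tau]$, so $k_*\Omega\ge L/C$ on $[L/c,\tau]$. By Eq.~\eqref{early}, the mass of the tilted law below $(1-2C_0\eps)k_*$ is then at most
\[
(2/\eta)\exp(At_1-C_0\eps k_*\Omega)=o(1).
\]
Hence $J\ge(1-C\eps)k_*$ and $\sigma^2\le C\eps^2J^2$. Since $\dot J=\dot\Omega\sigma^2$ and $h\rho J=A+o(1)$, we obtain
\[
\frac{d}{dt}\ln\tilde h=c-h-h\rho J\,\frac{\sigma^2}{J^2},\qquad\text{so}\qquad \Big|\frac{d}{dt}\ln\tilde h-(c-\tilde h)\Big|\le C\eps^2
\]
on $[L/c,\tau]$. Now $\ln\tilde h(L/c)=O(1)$ and $t_2-L/c\to\infty$. Comparison with logistic equations gives
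\begin{equation}
|h-c|\le C\eps^2\qquad\text{on }[t_2,\tau].
\label{hc}
\end{equation}
Finally, $e^{\Lambda(\tau)}=\tilde h(\tau)J(\tau)e^{\Lambda(t_1)}/A$. Here $\Lambda(t_1)=ct_1-o(1)$ and $e^{ct_1}\varphi_{t_1}(\xi)=c\xi/(c-\xi)+o(1)$. This proves the last estimate in (ii).

\emph{Step 5: the time and level of the outbreak.}
From $f_n(\tau)\le1$ and Eq.~\eqref{gn}, we get $\tau-\Lambda(\tau)\le1/\eta+o(1)$. By Eq.~\eqref{plateau}, $\tau\le L+O(1)$. Hence $\tau+S<t_3$ and $\hat\pi(\tau)=1/(nL)$.

On $[t_2,\tau]$, Eq.~\eqref{hc} gives $h\le3(h-u)$. So Eq.~\eqref{zeta} on this interval, with $i=n$, has $\zeta\le3\exp\int_{t_2}^\tau(h-u)\,dt$. By monotonicity in the starting state and Eq.~\eqref{top}, the weight of $\mathcal T$ at time $\tau$ is at most
\[
e^{Cn}g_n(t_2)\,\zeta^n\le e^{Cn}3^ng_n(\tau).
\]
Thus $f_n(\tau)\ge e^{-Cn}$. Eq.~\eqref{gn} now gives $\tau\ge\Lambda(\tau)-C$, so $\tau=L+O(1)$ and $\tau-t_2\to\infty$.

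The class $\mathcal T$ is a mixture of solutions that start at time $t_2$ from single states $j>j_*$. Apply Lemma~\ref{L1} to each of them, with $h_\pm=c\pm C\eps^2$. Since $|a_\pm/n-1|\le C\eps^2$ and $\tau-t_2\to\infty$, we obtain
\begin{equation}
q_k(\tau)\ge\frac1c-C\eps^2\quad(k<j),\qquad q_k(\tau)\le\kappa:=\frac1c+C\eps^2\quad(k\le\eps^2n).
\label{level}
\end{equation}
Let $l=\lfloor\eps^2n\rfloor$. Then $\mu_l/\mu_0\le(\kappa n)^l$, and $\kappa<1$. By Markov's inequality, the normalized law of $\mathcal T$ at time $\tau$ gives mass at most $(1+\eps^2)^{-l}$ to $\{i\ge(\kappa+2\eps^2)n\}$. This is exponentially small in $n$.

\emph{Step 6: the outbreak.}
At time $\tau+s$, with $0\le s\le S$, let $f'$ and $f''$ be the normalized laws of $\mathcal B\cup\mathcal R$ and of $\mathcal T$. Let $m'$ and $m''$ be their means. The weight of $\mathcal B$ is at least $\eta/2$. Step 3 and Eqs.~\eqref{apriori} and \eqref{bulk} therefore give $m'=O(1)$ and the required tail bound for $f'$.

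For each component of $\mathcal T$, Eqs.~\eqref{flat} and \eqref{level} provide the lower barrier $\dot p/p=-c+jp/n$ with $p(\tau)=1/c-C\eps^2$. The quantity $jp/n$ follows the flow $\varphi$. Hence
\[
m''\ge(1-C\eps^2)y(s)n\ge n/C_S .
\]
The weight of $\mathcal T$ grows at logarithmic rate $hm''$. It starts at no less than $1/(nL)$ and never exceeds $e^{At_3}$. Therefore
\[
n\int_\tau^{\tau+S}h\,dt\le C_SL,
\]
which completes (ii). It follows that the factor $\exp\int hI$ over this interval lies between $1$ and $n^{C_S}$. The tail bound of Step 5 and Eq.~\eqref{LLN} then give the required tail bound for $f''$. In particular, $|\bar x-\hat\pi y(s)|\le C\eps^2$.

It remains to follow $\hat\pi$. Since $m=\hat\pi(m''-m')+m'$,
\[
\frac{d\hat\pi}{dt}=h\hat\pi(m''-m)=\lambda(r-\bar x)(1-\hat\pi)\,\chi,\qquad \chi:=\frac{\hat\pi(m''-m')}{\hat\pi(m''-m')+m'} .
\]
Thus $\hat\pi$ increases from $1/(nL)$, and $\chi\ge L^{-2}$ for large $n$. So $\hat\pi$ reaches $n^{-1/2}$ within time $o(1)$, and afterwards $\chi=1-o(1)$. Comparison with Eq.~\eqref{profile} by Gronwall's inequality gives $|\hat\pi-\pi(s)|\le C_S\eps^2$.
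\end{proof}

\subsection{Proof of Theorem~\ref{T3}}
First, we check that an admissible orbit becomes armed. Since $f_n(0)\ge n^{-2}$, Eq.~\eqref{cone} holds at all times. On $[0,t_0]$, we have $\bar x\ge\bar x(0)e^{-(c+\lambda)t_0}$. So $|nh|$ is bounded independently of $n$, and the path factors lie between two positive constants. By Eqs.~\eqref{basic} and \eqref{LLN}, for every small $\eps$ and all large $n$, the state $f(t_0)$ is $(\eps,\eta)$-armed at level $(1+\eps/3)\varphi_{t_0}(1)$. Here $\eta>0$ does not depend on $n$.

Second, we construct a return map. Eq.~\eqref{profile} gives $w<r$ and $\dot w(0)=A/c>0$. Fix $s_0\in(0,1/2]$ with $\dot w>0$ on $[0,2s_0]$. Start from an armed state, and consider the first time after $L/2$ at which $\bar x=w(s_0)$. By Lemma~\ref{L2}(i) and (iii), this time is $\tau+s$ with $|s-s_0|\le C\eps^2$.

Put $\xi_0:=(1+\eps/3)y(s_0)$. At that time, the mass above $\xi_0n$ is at most $e^{-\sqrt n}$. Under $f''$, the mean of $|i/n-y(s_0)|$ is at most $C\eps^2$. So, for small $\eps$, at least half of $f''$ lies above $(1-\eps)\xi_0n$. Also $f_n\ge e^{-Cn}$, by Lemma~\ref{L2}(ii) and Eq.~\eqref{basic}. Hence, for some $\eta_0$ depending only on $\lambda,r,u$, the state belongs to
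\[
\Sigma:=\{f:\ f\text{ is $(\eps,\eta_0)$-armed at level }\xi_0,\ \ \bar x=w(s_0)\}.
\]
For large $n$ we can therefore apply Lemma~\ref{L2} forever, with $\eta=\eta_0$ from the second application on. Let $\tau_1,\tau_2,\dots$ be the successive outbreak times $\tau$, measured on the original clock. Then $|\tau_{l+1}-\tau_l-L|\le K(\lambda,r,u)$.

Third, we prove (b) and (c). On $[\tau_l,\tau_l+S]$, Lemma~\ref{L2}(iii) bounds the Wasserstein distance by $C_S\eps^2$. For $S\le s\le\tau_{l+1}-\tau_l$, Lemma~\ref{L2}(i) gives $\bar x(\tau_l+s)\le Ce^{-cs}+2n^{-1/20}$, and also $w(s)\le Ce^{-cs}$. The distance is at most the sum of these two means. Both claims follow on choosing $S$ large, then $\eps$ small, and then $n$ large.

Fourth, we compute the mean period. Eq.~\eqref{profile} gives
\[
\frac{y(s_0)}{c-y(s_0)}=\frac{e^{-cs_0}}{c^2-1}.
\]
By Lemma~\ref{L2}(ii), the integral of $c-h$ from $\tau_l$ to the following return to $\Sigma$ is within $C\eps$ of $cs_0$. From there to $\tau_{l+1}$, it is within $C\eps$ of $P_n-cs_0$. Since $h-u=1-(c-h)$ and $0<hm\le A$, Eq.~\eqref{basic} yields
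\[
\Big|\tau_{l+1}-\tau_l-P_n-\frac1n\ln\frac{f_n(\tau_{l+1})}{f_n(\tau_l)}\Big|\le C\eps .
\]
The logarithms telescope, and $n^{-1}\ln f_n(\tau_l)\in[-C,0]$ for every $l$. Summation over $l$ completes (a).

Last, $\Sigma$ is nonempty, compact and convex, because it is defined by closed linear constraints. By Eq.~\eqref{basic},
\[
\frac{d\bar x}{dt}=-c\bar x+\overline{x^2}+\lambda\Big(\frac r{\bar x}-1\Big)\big(\overline{x^2}-\bar x^2\big),\qquad \overline{x^2}:=\sum_i(i/n)^2f_i .
\]
At the return time, Lemma~\ref{L2}(iii) shows that this is within $C\eps^2$ of $\dot w(s_0)>0$. The first crossing is thus transversal, and the return map $\Sigma\to\Sigma$ is continuous. By Brouwer's theorem it has a fixed point. The orbit of this point is periodic with one outbreak per period, and the preceding estimates apply to it. In particular, its period is within $C\eps\le\delta$ of $P_n$. \qed

\end{document}
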